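# Memory and time limits for Baum-Welch and inside-outside training

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Miklós and Meyer showed that a hidden Markov model with $M$ states which reads $n$ sequences of length $L$ (an n-HMM) can be trained in $O(L^{n-1}M)$ memory. Their algorithm sweeps the dynamic programming table once for each of the $T+E$ parameters. They doubted that it extends to stochastic context free grammars (SCFGs).

**Methods and results:** We prove lower bounds for all subtraction-free algorithms, which may add and multiply non-negative quantities in any order. For fixed $n\ge2$ and $M$ at most polynomial in $L$, the memory they need to train n-HMMs in polynomial time is $L^{n-1}M/2^{\Theta(\sqrt{\log L})}$ in the worst case. We also give one SCFG with three non-terminals for which $L^{2-\varepsilon}$ memory forces $L^{\Omega(\log L)}$ time. The running time, in contrast, can be greatly improved. In $O(L^{n-1}M)$ memory, $O(\log\log L)$ sweeps train all parameters together, and we prove that this is optimal among checkpointing schedules.

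**Conclusions:** Among subtraction-free algorithms with polynomial running time, the memory exponent $n-1$ is optimal for n-HMMs, and general SCFGs need almost quadratic memory.

## Background

Pair-HMMs, n-HMMs and SCFGs are standard models for sequence alignment, comparative gene prediction and RNA structure [1]. Their parameters are usually estimated by Baum-Welch or inside-outside training. For long sequences, memory is often the limiting resource.

Miklós and Meyer [2] reduced the memory needed to train an n-HMM to that of the forward algorithm, one slice of the dynamic programming table. (See [3] for related algorithms and their history.) They ended by remarking that long-range correlations appear to rule out their method for general SCFGs. This leaves two questions:

(1) Can a different algorithm use substantially less than one slice for an n-HMM, or substantially less than the quadratic table for an SCFG, and still run in polynomial time?

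(2) How much time does training take when memory is limited to a constant number of slices?

For question (1), small savings are known. The recursion of Barnes et al. [4] for directed reachability saves a factor $2^{\Theta(\sqrt{\log L})}$ on graphs with $L$ vertices. Kiyomi et al. [5] obtain such a saving for longest common subsequences and ask whether $L^{1-\varepsilon}$ memory is possible. Superpolynomial time lower bounds in small memory are known for particular transitive closure algorithms [6], for jumping automata on graphs [7], for monotone arithmetic circuits of constant width [8] and for resolution proofs [9]; see also [10].

We know of no earlier bound of this kind for a fixed n-HMM or a fixed grammar. One difficulty is that such a model has only $O(L)$ input values, whereas the memory to be proved necessary is close to $L^{n-1}$ or $L^2$.

For question (2), the best bounds known to us are $T+E$ sweeps [2], or a positive power of $L$ sweeps by checkpointing [11–13].

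We answer the first question for subtraction-free algorithms and the second for checkpointing schedules.

## Methods and results

### Baum-Welch training

Throughout, $n\ge2$ is fixed and hidden constants may depend on it. Logarithms are to base 2. Memory is the number of stored values, not counting the read-only input and model or the $T+E$ output counters.

An n-HMM has $M$ states, $T$ transition parameters and $E$ emission parameters. Each state is connected to at most $T_{\max}$ others. Each state other than *Start* and *End* reads one letter from each of a non-empty subset of the $n$ sequences.

One iteration on input $X$ needs the probability $P(X)$ and the sums $t_{i,j}(X)$ and $e_i(y,X)$ of [2]. These add up the probabilities of all state paths, each weighted by how often it uses a given transition or emission. A final normalisation gives the new parameters. For an SCFG, derivations replace state paths, and the inside-outside algorithm uses $O(L^2M)$ memory for $M$ non-terminals [1].

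#### Training using the known algorithms

The table of an n-HMM has one *cell* $v$ for each $n$-tuple of prefix lengths. The vector $f(v)$ of $M$ forward values is calculated from the vectors $f(v-e)$, and the backward vector $b(v)$ from the vectors $b(v+e)$, where $e\in\{0,1\}^n\setminus\{0\}$. The contribution of $v$ to all the sums depends only on the vectors at $v$ and its neighbours. Each of these operations takes $O(MT_{\max})$ time. We call $L^n$ cell evaluations a *sweep*.

Checkpointing [11–13] stores selected slices and recalculates the others. It takes $O(\log L)$ sweeps in $O(L^{n-1}M\log L)$ memory.

The algorithm of [2] treats one parameter at a time and attaches $M$ weighted sums to $f(v)$. The resulting $2M$ values obey a linear recursion with non-negative coefficients, of the same shape as the forward recursion. This takes $O(T+E)$ sweeps in $O(L^{n-1}M)$ memory.

#### Training using any subtraction-free algorithm

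These algorithms also accept *profiles*, which give a weight $w_{p,a}\ge0$ to each letter $a$ at each position $p$. They then calculate, among other things, the polynomial

$$P(w)=\sum_X P(X)\prod_p w_{p,X_p}.$$

A profile may equally be viewed as an ordinary input over a large alphabet. Give each position its own letter $p$, and let every emission of $a$ produce $p$ with probability $w_{p,a}$, with a spare letter taking the remaining probability. An algorithm that is correct for all alphabets and emission probabilities must therefore calculate $P(w)$.

A *program* with $S$ registers and time $\tau$ is a list of $\tau$ steps. Each step writes into a register a weight $w_{p,a}$, a non-negative constant, or the sum or product of two registers. The last step must produce $P(w)$. Weights may be read any number of times, and the registers need not hold entries of any dynamic programming table.

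Let $\mathcal L$ be the set of inputs of length $L$ with $P(X)>0$. Suppose that the positions are coloured. The *$\gamma$-hybrid* of $X$ and $X'$ follows $X'$ at the positions of colour $\gamma$ and follows $X$ elsewhere. A *product set* is a set of inputs, together with a colouring, that contains all hybrids of its members.

Our lower bounds combine two facts:

- a fast program with few registers covers $\mathcal L$ by few product sets with many colours, and
- for suitable models, each extra colour shrinks a product set by almost the size of the usual memory requirement.

Lemma 1 makes the first fact precise. It uses the parse trees of Jerrum and Snir [14]. Products with logarithmically many factors are familiar from formula lower bounds [15,16], and recursive subdivision of time from [7,9].

**Lemma 1:** Let $r,\ell\ge1$ be integers. Let $\mathcal F\subseteq\mathcal L$ be a non-empty set of inputs, each with $N\ge6r^24^r\ell$ marked positions. Suppose that $|R\cap\mathcal F|\le|\mathcal F|/\rho^r$ for every product set $R\subseteq\mathcal L$ with $r+1$ colours that contains a member of $\mathcal F$ with at least $\ell$ marks of each colour. Then every program satisfies

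$$2\tau^2\ge\left(\frac{\rho}{2S}\right)^r .$$

**Proof:**

(1) A *parse tree* is obtained by starting at the last step and recursively keeping one operand of each sum and both operands of each product. We exclude trees that contain the constant 0 and ignore branches that contain no weight. Nothing cancels, so the products of the weights in the parse trees are exactly the monomials of $P(w)$. Each tree thus has one leaf for every position and spells a member of $\mathcal L$.

Subtrees rooted at the same step $g$ can be exchanged. They therefore all cover the same set $I(g)$ of positions. In particular, no step occurs twice in a tree.

(2) Let $G$ be a set of $r$ steps in some parse tree, such that cutting just above them leaves $r+1$ pieces which all contain positions. Colour the positions by their piece.

The sets $I(g)$, $g\in G$, are distinct, and their inclusions determine which of these steps is an ancestor of which. Every parse tree containing $G$ therefore has the same arrangement of pieces and the same colouring. Corresponding pieces can be exchanged. Hence the inputs spelled by these trees form a product set $R(G)\subseteq\mathcal L$.

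(3) Pad the time axis to $2^d<2\tau$ steps, and call the gaps between steps *moments*. A binary search for a step probes $d$ moments, which we call a *search path*. We list $R(G)$ if there is a search path such that the result of each step in $G$ is in a register at one of its moments.

Such a $G$ is specified by a path, a multiset of $r$ of its moments and $r$ registers. The list therefore has at most

$$2^d\binom{d+r-1}{r}S^r\le2\tau^2(2S)^r$$

entries. It suffices to show that every $X\in\mathcal F$ lies in a listed set with at least $\ell$ marks of each colour, since the list must then have at least $\rho^r$ entries.

(4) Fix a parse tree of $X$. Call a node *big* if its subtree has at least $\ell$ marks. The big nodes form a tree containing the root. Charge each mark to the lowest big node at or above it. No step receives more than $2\ell$ marks.

A big node is *pending* at a moment if it has been calculated and its parent has not. Its value is then in a register. Nodes pending at the same moment have disjoint subtrees. There are two cases.

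(i) More than $r$ nodes are pending at some moment. Let $G$ consist of $r$ of them. Their pieces each have at least $\ell$ marks. So does the root piece, which contains the subtree of a further pending node. Every moment lies on a search path, so $R(G)$ is listed.

(ii) At most $r$ nodes are pending at every moment. Follow the search path that always enters a half with the larger charge. For $0\le i\le r$, let $J_i$ be its first interval with charge at most $N/4^i$. This exists because $N/4^r\ge2\ell$, and its charge exceeds $N/(2\cdot4^i)$. The $r+1$ *zones*

$$J_0\setminus J_1,\ \dots,\ J_{r-1}\setminus J_r,\ J_r$$

thus each have charge at least $N/(2\cdot4^r)\ge3r^2\ell$. They are separated by at most $2r$ moments of the search path.

Cut the tree of big nodes above every node that is pending at one of these moments. This leaves at most $2r^2+1\le3r^2$ components, each inside one zone. Every zone therefore contains a component with charge at least $\ell$.

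Choose one such component per zone. From their $r+1$ top nodes discard one of least depth, and let $G$ consist of the others. None of these is the root, so each is pending at a moment of the search path.

When we cut only above $G$, the chosen components lie in different pieces, and the one whose top was discarded lies in the root piece. Each mark stays in the piece of the node it is charged to, because only big nodes are cut off. Thus $R(G)$ is listed and each colour has at least $\ell$ marks. $\Box$

To bound the size of a product set, we use a simple count. Given a set of vectors in $\{0,\dots,B-1\}^D$, call a coordinate *free* if two of the vectors first differ there. Each vector is determined by its free coordinates, so a set with $F$ free coordinates has at most $B^F$ members.

**Lemma 2:** Let $g\ge1$, and let each of the columns $1,\dots,D$ contain some of $r+1$ colours. Suppose that each colour occurs in more than $(g-1)r$ columns. Call column $s$ *good* if it contains exactly one colour and this colour occurs in all columns $s,\dots,\min(s+g-1,D)$. Then at most $D-(g-1)r$ columns are good.

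**Proof:** If some colour occurs in no good column, the columns containing it prove the claim. Otherwise the colour changes at least $r$ times along the good columns. Consecutive good columns $s<s'$ of different colours satisfy $s'\ge s+g$, so at least $g-1$ other columns lie between them. $\Box$

### The memory requirement for n-HMMs

We now construct a model whose state paths are broken lines in the table. The direction changes at every corner, and one corner remembers $n$ consecutive random choices. A shift register in the states supplies the factor $M$.

Fix $h\ge1$. The letters are a blank and the *markers* $(\varphi,u)$, with phase $\varphi\in\mathbb Z_n$ and label $u\in\{0,1\}^h$. Sequences are numbered modulo $n$. All transitions in the following table have positive probability, and there are no others.

| State | Reads | Successors |
|---|---|---|
| Start | nothing | every $\mathrm{Diag}_{1,u}$ |
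| $\mathrm{Diag}_{\varphi,u}$ | a blank in every sequence | $\mathrm{Ins}_{\varphi,u}$ |
| $\mathrm{Ins}_{\varphi,u}$ | a blank in sequence $\varphi$ | $\mathrm{Diag}_{\varphi,u}$, $\mathrm{Mark}_{\varphi,u}$ |
| $\mathrm{Mark}_{\varphi,u}$ | $(\varphi,u)$ in every sequence | $\mathrm{Diag}_{\varphi+1,u'}$, every $\mathrm{Pad}_j$ |
| $\mathrm{Pad}_j$ | a blank in sequence $j$ | every $\mathrm{Pad}_{j'}$, End |

Here $u'$ is obtained by dropping the first bit of $u$ and appending either bit. The model has $M=3n2^h+n+2$ states and does not depend on $L$.

**Theorem 1:** Let $k_0\le k\le L/\log M$, where $k_0$ depends only on $n$. Every program for this n-HMM with

$$S\le\frac Mk\left(\frac L{\log M}\right)^{n-1}$$

registers takes time $2^{\Omega(\log^2k)}$.

**Proof:**

(1) We first describe $\mathcal L$. Suppose a state path uses the Diag–Ins loop $\lambda_t\ge1$ times just before its $t$th marker. Put $Y_t=\lambda_t+Y_{t-n}$, with $Y_t=0$ for $t\le0$. The $t$th marker of sequence $j$ is at position

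$$z_{t,j}=t+(Y_{t-n+1}+\dots+Y_t)+Y_i,\tag{1}$$

where $t-n<i\le t$ and $i\equiv j\pmod n$.

Call these $n$ markers *column $t$*. Their positions determine $Y_{t-n+1},\dots,Y_t$: summing Equation 1 over $j$ gives the bracket, and each $Y_i$ then follows. They all have phase $t$ and the same label $(\beta_{t-h+1},\dots,\beta_t)$, for one sequence of bits $\beta$.

(2) We next choose $\mathcal F$. Set

$$r=\left\lfloor\frac{\log k}{10n}\right\rfloor,\quad \ell=n(n+h)r,\quad D=6(n+h)r^34^r,\quad B=\left\lfloor\frac L{(n+2)^2D}\right\rfloor .$$

We have $D=O(32^r\log M)$ and $32^{nr}\le\sqrt k$. For large $k_0$, it follows that $r\ge1$, $B\ge1$ and $B=\Omega(L/(32^r\log M))$.

The members of $\mathcal F$ have $D$ columns, with

$$Y_t=(n+1)Bt+y_t,\qquad y_t\in\{0,\dots,B-1\}\qquad(1\le t\le D).$$

The bits $\beta_1,\dots,\beta_D$ are arbitrary and earlier bits are zero. All $\lambda_t$ are positive and all $z_{t,j}<(n+2)^2BD\le L$. Padding with blanks therefore gives $(2B)^D$ members of $\mathcal L$. We mark their $nD=6r^24^r\ell$ markers.

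For $y=0$, consecutive markers are more than $(n+1)B$ positions apart. Changing $y$ moves a marker to the right by less than $(n+1)B$. Each marker is thus confined to its own *window*, and the windows are disjoint.

(3) Let $R$ be a product set as in Lemma 1. We claim that the marker in a given window has the same colour in all members of $R\cap\mathcal F$. Otherwise, some hybrid of two members keeps both of their markers in that window. It then has two consecutive markers of equal phase, which is impossible in $\mathcal L$.

Consequently, the $\gamma$-hybrid of $X,X'\in R\cap\mathcal F$ has exactly one marker per window. It takes the markers of colour $\gamma$ from $X'$ and the others from $X$. Each colour occurs in at least $\ell/n=(n+h)r$ columns.

(4) Suppose that the vectors $y,y'$ of $X,X'\in R\cap\mathcal F$ first differ at $s$. Let $\gamma$ be a colour in column $s$, and let $X''$ be the $\gamma$-hybrid. As $X''\in\mathcal L$, it satisfies Equation 1 with its own values $Y''_t$.

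Its marker positions before column $s$ agree with those of $X$, so $Y''_t=Y_t$ for $t<s$. Equation 1 shows that every marker of column $s$ has different positions in $X$ and $X'$. At least one of them has therefore moved in $X''$, and $Y''_s\ne Y_s$.

By Equation 1 again, all markers of column $s$ have moved in $X''$, so all have colour $\gamma$. Each column $t\le D$ with $s\le t<s+n$ determines $Y_s$. Some marker of that column has thus moved too, and has colour $\gamma$.

Hence $s$ is good for $g=n$. By Lemma 2, at most $B^{D-(n-1)r}$ vectors $y$ occur in $R\cap\mathcal F$.

(5) Suppose that two members differ in $\beta_s$. This bit is written in every marker of columns $s,\dots,\min(s+h-1,D)$. Its copies must agree in every hybrid, so these markers all have one colour. Hence $s$ is good for $g=h$, and at most $2^{D-(h-1)r}$ vectors $\beta$ occur.

(6) Lemma 1 now applies with $\rho=2^{h-1}B^{n-1}$. Since $2^h=\Omega(M)$, the bounds in (2) give $\rho/(2S)=\Omega(\sqrt k)$. As $r=\Omega(\log k)$, the theorem follows. $\Box$

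The recursion of [4,5], combined with the algorithm of [2], shows that the exponent $\log^2k$ has the right order. We include the adaptation for completeness.

**Theorem 2:** For every integer $2\le k\le\sqrt L$, the sums needed to train any n-HMM can be calculated without subtraction in $O(L^{n-1}M/k)$ memory and $(T+E)2^{O(\log^2k)}$ sweeps.

**Proof:** Use the linear recursion of [2] for one parameter at a time. Divide the table into at most $k^{2n}$ boxes of side $O(L/k^2)$. The *wall* of a box is the vector of values on its upper faces.

The first wall is calculated directly. Every other wall is a sum of non-negative linear images of the walls of the preceding neighbouring boxes. Each such linear map is applied by one pass through a box, using memory proportional to a full wall. The last wall is thus a sum, over paths of at most $nk^2$ moves between boxes, of compositions of these maps applied to the first wall.

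Let $A_m(U,V)$ be the sum of the compositions along paths with $m$ moves from $U$ to $V$. For $m\ge2$ and a vector $x$,

$$A_m(U,V)\,x=\sum_{U'}A_{\lfloor m/2\rfloor}(U',V)\bigl(A_{\lceil m/2\rceil}(U,U')\,x\bigr).$$

This recursion has depth $O(\log k)$, makes at most $2k^{2n}$ calls from each call and stores $O(1)$ walls per level. Summing over $m$ takes $2^{O(\log^2k)}$ calls. The memory is $O(M(L/k^2)^{n-1}\log k)=O(L^{n-1}M/k)$. $\Box$

### The memory requirement for SCFGs

For a grammar, each extra colour must cost a factor of almost $L^2$. We obtain one factor $L$ from each half of the sequence, and use long-range pairs to force both halves to use all colours.

The grammar has terminals $\mathtt A,\mathtt C,\mathtt G,\mathtt U$, start symbol $W$ and the following rules, all with positive probability:

$$W\to W\mathtt A\mid V,\qquad V\to\mathtt CHVH\mathtt C\mid\mathtt GHVH\mathtt G\mid\mathtt{CC}\mid\mathtt{GG},\qquad H\to\mathtt AH\mathtt A\mid\mathtt U .$$

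**Theorem 3:** For all sufficiently large $k$, every program for this SCFG with $S\le(L/\log L)^2/k$ registers takes time $2^{\Omega(\log^2k)}$.

**Proof:**

(1) The grammar generates the sequences

$$x_0H_1x_1\cdots H_mx_m\;\;x_mH'_m\cdots x_1H'_1x_0\;\mathtt A\cdots\mathtt A,$$

where $x_t\in\{\mathtt C,\mathtt G\}$ and each $H_t$ or $H'_t$ has the form $\mathtt A^i\mathtt U\mathtt A^i$. Call the letters other than $\mathtt A$ *markers*. Each $\mathtt U$ lies midway between its neighbouring markers. No two consecutive markers are both $\mathtt U$, and exactly one consecutive pair has both letters in $\{\mathtt C,\mathtt G\}$.

(2) Set

$$r=\left\lfloor\frac{\log k}{20}\right\rfloor,\quad\ell=3r\lceil\log L\rceil,\quad D=6r^24^r\ell,\quad B=\left\lfloor\frac{L-2}{8(D+1)}\right\rfloor .$$

We have $32^r\le k^{1/4}$, and $S\ge1$ implies $L/\log L\ge\sqrt k$. For large $k$, therefore, $B\ge1$ and $B=\Omega(L/(k^{1/4}\log L))$.

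The members of $\mathcal F$ have $m=D+1$, $x_0=x_{D+1}=\mathtt C$ and arbitrary $x_1,\dots,x_D$. The left copy of $x_t$ is at position $1+4Bt+2y_t$, where $y_0=y_{D+1}=0$ and $y_1,\dots,y_D\in\{0,\dots,B-1\}$. The $\mathtt U$ of $H_t$ is then at position

$$1+4Bt-2B+y_{t-1}+y_t.$$

The right half is built as a mirror image, with its own vector $\tilde y$. The two halves occupy $2+8B(D+1)\le L$ positions, and we pad with $\mathtt A$.

Thus $|\mathcal F|=(2B^2)^D$, and the markers again lie in disjoint windows. We mark only the left copies of $x_1,\dots,x_D$.

(3) Let $R$ be a product set as in Lemma 1. The marker in each window has the same colour throughout $R\cap\mathcal F$. Otherwise, some hybrid has two markers in that window. It also has the central $\mathtt{CC}$ common to all of $\mathcal F$, which contradicts (1).

Every hybrid of two members of $R\cap\mathcal F$ therefore has one marker per window and decomposes as in (1) with $m=D+1$.

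(4) Call $t\in\{1,\dots,D\}$ *split* if the two copies of $x_t$ have different colours. For split $t$, the letter $x_t$ is constant on $R\cap\mathcal F$, since otherwise its copies would disagree in some hybrid. There are two cases.

(i) At least $2r\lceil\log L\rceil$ indices are split. Then $|R\cap\mathcal F|\le|\mathcal F|/L^{2r}\le|\mathcal F|/B^{2r}$.

(ii) Fewer indices are split. Each colour occurs on at least $\ell$ left copies, and hence on more than $r$ copies in each half. In the left half, let column $t$ consist of $x_t$ and the $\mathtt U$ of $H_t$.

Suppose that the vectors $y,y'$ of $X,X'\in R\cap\mathcal F$ first differ at $s$, and let $\gamma$ be the colour of the left $x_s$. Compared with $X$, the $\gamma$-hybrid moves $x_s$ and leaves $x_{s-1}$ in place. The $\mathtt U$ midway between them must move, so it has colour $\gamma$. If $s<D$, the next $\mathtt U$ and $x_{s+1}$ cannot both stay in place, so $\gamma$ occurs in column $s+1$.

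Hence $s$ is good for $g=2$. By Lemma 2, at most $B^{D-r}$ vectors $y$ occur. The same argument applies to $\tilde y$, and again $|R\cap\mathcal F|\le|\mathcal F|/B^{2r}$.

(5) Lemma 1 applies with $\rho=B^2$. Since $\rho/(2S)=\Omega(\sqrt k)$ and $r=\Omega(\log k)$, the theorem follows. $\Box$

### The time requirement in linear memory

We return to n-HMMs and allow memory for $O(c)$ slices, where $2\le c\le L$. We take the side of the table to be $L$, a power of two. Other sizes follow by truncating boxes in Theorem 4 and by restricting to a sub-table in Theorem 5.

Storing grid lines instead of slices is a known way to recover a single alignment [17]. Training has to revisit every box. It remains fast because small boxes have small faces, so the number of sub-boxes can be roughly squared at each level.

**Theorem 4:** All sums for one Baum-Welch iteration can be calculated in $O(cL^{n-1}M)$ memory and $O(1+\log(\log L/\log c))$ sweeps.

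**Proof:**

(1) Put $\sigma=\lfloor\log c\rfloor$ and $a_j=\sigma(2^j-1)+j$. Boxes of level $j$ have side $m_j=\max(1,L/2^{a_j})$. We process a box when the forward values of its outside predecessors and the backward values of its outside successors are stored. This holds for the whole table, which has none.

For a single cell, calculate $f(v)$ and $b(v)$ and add the cell's contributions to the counters. For a larger box of level $j$, run the forward and backward algorithms through it. Retain only the values on the faces of its sub-boxes of level $j+1$. The condition now holds for every sub-box. Process these one at a time, then release the retained values. Every cell contributes exactly once.

(2) Only one box per level is active. If $m_j>1$, it needs $O(m_j^n/m_{j+1})$ vectors, including the working slices, and

$$\frac{m_j^n}{m_{j+1}}\le L^{n-1}2^{a_{j+1}-2a_j}=L^{n-1}2^{\sigma+1-j}.$$

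The sum over $j$ is $O(cL^{n-1})$.

(3) Each level costs two sweeps, and $m_j=1$ once $\sigma(2^j-1)\ge\log L$. $\Box$

A *checkpointing schedule* is any sequence of steps, each of which evaluates one vector $f(v)$ or $b(v)$ while all the neighbouring vectors in its recursion are held. Vectors may be discarded at any time. Every cell $v$ must be *matched*, meaning that $f(v)$ and $b(v)$ are held together at some time. The stored cells and the order of matching are unrestricted.

We use the Loomis–Whitney inequality [18], whose role in memory lower bounds is familiar from [19]. If a set of $x$ points in $\mathbb Z^n$ has projections of sizes $p_1,\dots,p_n$ along the $n$ axes, then $x^{n-1}\le p_1\cdots p_n$.

**Theorem 5:** Every checkpointing schedule that holds at most $cL^{n-1}$ vectors takes $\Omega(1+\log(\log L/\log c))$ sweeps.

**Proof:**

(1) Let $q$ be the least power of two with $q\ge6c$. Define $m_0=L$ and $m_{j+1}=m_j^n/(qL^{n-1})$. Then $m_j\ge L/q^{n^j}$, so $m_j$ is a power of two and at least 1 for

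$$0\le j\le J=\lfloor\log_n(\log L/\log q)\rfloor.$$

Two sweeps are always necessary, and $\log q=O(\log c)$. It therefore suffices to find $JL^n/2$ steps when $J\ge1$.

Count only the first match of each cell. A step makes at most one such match. Cut the schedule after every $m_j^n$ matches to obtain the *periods* of level $j$. These are nested, and each cell belongs to the periods in which it is matched.

(2) Fix a period $\Pi$ of level $j<J$. Call a cell *stored* if one of its two vectors is held when $\Pi$ begins. Removing the stored cells breaks the axis-parallel lines of the table into at most $2ncL^{n-1}$ *segments*.

Assign each segment that contains a cell of $\Pi$ to the earliest sub-period of $\Pi$, of level $j+1$, that matches one of its cells. Call an unstored cell of $\Pi$ *early* if all $n$ segments through it are assigned to its own sub-period.

Suppose a sub-period is assigned $p$ segments and has $x$ early cells. The projections of these cells have total size at most $p$, so $x^{n-1}\le(p/n)^n$. Also $x\le m_{j+1}^n$. Hence

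$$x=x^{1/n}x^{(n-1)/n}\le m_{j+1}\,p/n.$$

Summing over the sub-periods, the number of cells of $\Pi$ that are early or stored is at most

$$3cL^{n-1}m_{j+1}\le m_j^n/2.$$

(3) Every other cell $v$ of $\Pi$ shares a segment with a cell $u$ that is matched in an earlier sub-period of $\Pi$. No vector on this segment was held when $\Pi$ began. If $u$ lies after $v$ on the line, obtaining $f(u)$ therefore required evaluating $f(v)$ during $\Pi$. If $u$ lies before $v$, obtaining $b(u)$ required evaluating $b(v)$ during $\Pi$.

For each $j<J$, at least half of all cells are thus evaluated inside their own period of level $j$ but outside their own period of level $j+1$. These steps are distinct for different cells and different $j$. $\Box$

## Discussion and Conclusions

For fixed $n\ge2$ and $M$ at most polynomial in $L$, the theorems give the following limits on improving [2].

- **Memory for n-HMMs.** Subtraction-free algorithms can save a factor $2^{\Theta(\sqrt{\log L})}$ in polynomial time, and no more. Saving a factor $L^\varepsilon$, for fixed $\varepsilon>0$, costs $L^{\Omega(\log L)}$ time. This already holds for a pair-HMM with 16 states.
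- **Memory for SCFGs.** Subtraction-free algorithms need $L^2/2^{O(\sqrt{\log L})}$ memory to run in polynomial time, even for one fixed grammar. No algorithm in this class trains general SCFGs in linear memory and polynomial time.
- **Time for n-HMMs.** With the $O(L^{n-1}M)$ memory of [2], one iteration takes $O(L^nMT_{\max}\log\log L)$ time, however many parameters there are. This improves both the memory and the time of logarithmic checkpointing by slices, and no checkpointing schedule is asymptotically faster. With $c=2$, tables of side up to $2^{19}$ need at most ten sweeps.

Theorems 1 and 3 extend in two ways. First, branching on the data does not help. Run an algorithm on weights that are algebraically independent over the field generated by its countably many constants and the model parameters. The arithmetic steps it executes form a program that calculates $P(w)$ identically.

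Second, the proofs use only the set of monomials of $P(w)$. They therefore cover programs that approximate $P(w)$ within a fixed factor on all profiles. As in [14], they also cover programs with maximum in place of addition, which calculate Viterbi or best-derivation scores. In both cases, setting $w_{p,a}=e^{\theta\xi_{p,a}}$ and letting $\theta\to\infty$ determines the convex hull of the exponent vectors. Its vertices are 0/1 vectors and it contains no other integer points, so the monomials are determined.

The memory bounds are asymptotic and concern the worst case. They do not cover algorithms that subtract or divide while calculating $P(w)$, that sample, or that work only for special inputs or parameter values. Theorem 5 concerns checkpointing schedules only, and the algorithm of [2] is faster when $T+E=o(\log\log L)$. Our grammar is also not a covariance model. It remains open whether the $O(L^2\log L)$ memory of Eddy's algorithm [20] has the optimal exponent for that class.
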